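# Over-parameterized Matrix Sensing Is Accurate but Fragile: A Landscape Transition at $n^{4/3}$ Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorized matrix sensing is a standard example of a nonconvex problem with a benign landscape. For fixed ranks and noiseless data, $O(n)$ Gaussian measurements rule out spurious local minima. We show that this property fails under arbitrarily small noise once the search rank $k$ exceeds the target rank $r_\star$. For every fixed $k>r_\star$, we locate the new threshold at $m=n^{4/3+o(1)}$ measurements. Below it there are $\exp(\Theta(n^4/m^3))$ strict local minima with high probability, even though the restricted isometry constant may tend to zero. Above it the local minimum is unique up to rotation of the factor. We also bound the robustness of all second-order stationary points at once. Each has squared error close to $(2k-r_\star)(n/m)\|w\|_2^2$, where $w$ is the noise. Each amplifies some perturbation of the data by a factor at least of order $\min\{(m/n)^2,n^{2/3-o(1)}\}$, whereas this factor is close to one for $k=r_\star$.

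## 1 Introduction

In positive-semidefinite matrix sensing one observes $y_w=\mathcal A(M_\star)+w\in\mathbb R^m$, where $M_\star\succeq0$ is an $n\times n$ matrix of rank $r_\star$. The Burer–Monteiro approach minimizes
$$f_w(X)=\tfrac12\|\mathcal A(XX^\top-M_\star)-w\|_2^2,\qquad X\in\mathbb R^{n\times k}.\tag{1}$$
Since $r_\star$ is rarely known, one usually takes $k>r_\star$.

Under the restricted isometry property (RIP), every second-order stationary point (SOSP) of $f_0$ recovers $M_\star$ (Bhojanapalli, Neyshabur, and Srebro 2016; Ge, Jin, and Zheng 2017). With noise, every SOSP lies in a small ball around $M_\star$, also when $k>r_\star$ (Ma et al. 2023; Zhang 2025). These results do not describe the landscape inside the ball. Shi and Ma (2026) ask whether the solutions there differ in robustness, and whether optimization can be steered to a robust one. They bound the response of a solution to noise under the assumption that it has a positive curvature margin.

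Two questions are left open. How many solutions does the ball contain? Does any of them have a useful margin? We answer both for Gaussian measurements and small noise.

The mechanism is as follows. The surplus columns have no signal to fit, so they search for leading eigenvectors of the random matrix $\mathcal A^*w$. The relative gaps between its leading eigenvalues are of order $n^{-2/3}$. Finite sampling perturbs this eigenvalue problem by a quartic term whose relative size at each point is $m^{-1/2}$. The two scales meet at $m=n^{4/3}$. RIP controls the perturbation only to accuracy $\sqrt{n/m}$, which is too coarse to detect the transition.

**Contributions:**

- **A sharp exponent for the benign landscape.** For every fixed $k>r_\star$, problem (1) has $\exp(\Theta(n^4/m^3))$ local minima when $Cn\le m\le n^{4/3-\eta}$, and one when $m\ge n^{4/3+\eta}$. Both statements hold with high probability.
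- **Robustness of every solution.** All SOSPs have the same recovery error to leading order, and all are nearly flat in some direction. The resulting lower bound on sensitivity grows with the number of measurements.

## 2 Related Work

**Landscapes of noisy matrix sensing.** Zhang (2025) and McRae and Zhang (2026) obtain sharp RIP conditions and error bounds for all SOSPs. McRae (2026) weakens the isometry assumption and notes that his error bound does not certify global optimality under noise. Our results show that, without regularization, global optimality of all SOSPs typically fails. Small initialization with early stopping avoids fitting the noise (Ding et al. 2022). Its output is not an SOSP, so our lower bounds do not apply to it.

**Random landscapes.** Counting critical points by the Kac–Rice formula follows Fyodorov (2004) and Auffinger, Ben Arous, and Černý (2013). Subag (2017) carried out the second moment for pure spherical spin glasses. The closest precedent for our threshold is Fyodorov and Nadal (2012), who related the mean number of minima of a Gaussian landscape near its glass transition to the Tracy–Widom law. Random nonlinear least squares is studied by Fyodorov and Tublin (2022) and Montanari and Subag (2023). Maillard, Bonnaire, and Biroli (2026) compute complexity bounds for phase retrieval with proportional $m$ and $n$. Our loss is not a Gaussian field, and we need the typical count up to the critical scale.

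**Techniques.** Studying a solution in a planted model follows Achlioptas and Coja-Oghlan (2008) and El Alaoui, Montanari, and Sellke (2023). Boosting a second-moment bound by concentration goes back to Frieze (1990). Our determinant estimate is a discrete form of the characteristic method of von Soosten and Warzel (2019). Our use of Ehrhard's inequality follows Paouris and Valettas (2018).

## 3 Problem Setup and Notation

Fix $1\le r_\star<k$, put $\ell=k-r_\star$, and let $n\to\infty$. Constants $c,C>0$ depend only on $k$ and may change from line to line. "With high probability" means with probability $1-o(1)$. The target $M_\star$ may depend on $n$ and have any condition number.

**Assumption 1 (Gaussian sensing).** We have $\mathcal A(Z)_i=\langle A_i,Z\rangle/\sqrt m$, where the $A_i$ are independent standard Gaussian vectors in the space $\mathbb S^n$ of symmetric matrices with the Frobenius inner product. The noise is $w=\sigma w_0$, where $w_0$ is a unit vector independent of $\mathcal A$. Finally, $m\ge Cn$ for a sufficiently large $C$.

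With probability $1-e^{-cn}$ (Candès and Plan 2011; Stöger and Zhu 2024),
$$\big|\|\mathcal A(Z)\|_2^2-\|Z\|_F^2\big|\le\delta\|Z\|_F^2\quad\text{if }\operatorname{rank}Z\le10k,\qquad \delta=C\sqrt{n/m}.\tag{2}$$
Write $F_w(M)=\frac12\|\mathcal A(M-M_\star)-w\|_2^2$. An SOSP is a point with zero gradient and positive-semidefinite Hessian. We identify $X$ with $M=XX^\top$ and write $\mathcal S_w$ for the resulting set of SOSPs of (1). Let $\mathcal K_q$ be the set of PSD matrices of rank at most $q$.

**Definition 1 (Margin and sensitivity).** For a rank-$k$ point $M\in\mathcal S_w$, the *margin* $\mu(M)$ is the least eigenvalue of the Riemannian Hessian of $F_w$ on the rank-$k$ manifold. If $\mu(M)>0$, then $M$ is locally a smooth function of $w$, and its *sensitivity* is $\mathsf S(M)=\|\partial M/\partial w\|_{\rm op}$.

With $T$ the tangent space at $M$, we have $\partial M/\partial w=\operatorname{Hess}^{-1}\operatorname{Proj}_T\mathcal A^*$. Hence (2) gives
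$$\sqrt{1-\delta}\le\mu(M)\,\mathsf S(M)\le\sqrt{1+\delta}.\tag{3}$$

A *GOE matrix* has size $n-O(1)$, off-diagonal variance $1/n$, and diagonal variance $2/n$. Eigenvalues are listed in decreasing order. A scalar added to a matrix means a multiple of the identity. We write $\det_+H=\det H\cdot\mathbf 1\{H\succeq0\}$.

## 4 Curvature of Rank-$k$ Critical Points

We first separate the surplus columns from the signal. We then bound the curvature at every solution.

**The pure-noise problem.** Let $\mathcal B:\mathbb S^n\to\mathbb R^m$ have independent standard Gaussian rows, let $g\sim N(0,I_m)$ be independent of it, and set
$$F(M)=\tfrac12\|\mathcal BM-g\|_2^2,\quad M\in\mathcal K_\ell,\qquad\varepsilon=2n\ell/m.\tag{4}$$
Throughout, $\varepsilon$ is at most a small constant. SOSPs of (4) refer to the factorization $M=YY^\top$ with $\ell$ columns. Margins refer to $F/m$.

**Lemma 1 (Localization).** With high probability, every SOSP of (4) has rank $\ell$ and is a nondegenerate local minimum, and exactly one is global. Each has nonzero eigenvalues $(2+O(\sqrt\varepsilon)+o(1))\sqrt{n/(2m)}$ and satisfies $2F(M)=m(1+O(\varepsilon+n^{-1/3}))$.

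**Lemma 2 (Reduction).** Let $T_\star$ be the tangent space of the rank-$r_\star$ manifold at $M_\star$. One can couple (1) with an instance of (4) of dimensions $(n-r_\star,\,m-\dim T_\star)$ so that the following holds with high probability, for all sufficiently small $\sigma>0$. The set $\mathcal S_w$ is in bijection with the SOSPs of (4). Its elements are nondegenerate local minima of rank $k$, exactly one is global, and corresponding margins agree up to constant factors. Each satisfies
$$\|M-M_\star\|_F^2=\Big(2k-r_\star+O(\sqrt{n/m})+o(1)\Big)\frac nm\|w\|_2^2.\tag{5}$$

**The data seen from a critical point.** Let $M_0$ have rank $\ell$, eigenvalues $\theta_1\ge\dots\ge\theta_\ell>0$, and tangent space $T$. For $e\in\mathbb R^m\setminus\{0\}$, define
$$t=\|e\|_2,\qquad x_a=\frac{m\theta_a}{t\sqrt{n/2}},\qquad\rho=\|M_0\|_F,\qquad\kappa=\frac{\rho^2}{1+\rho^2}.\tag{6}$$
Regard $\Gamma=[\mathcal B,-g]$ as a standard Gaussian matrix acting on $\mathbb S^n\oplus\mathbb R$, and put $\widehat M_0=(M_0,1)$. Let $\mathbb Q=\mathbb Q_{M_0,e}$ be the law of $\Gamma$ conditioned on the linear equations
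$$\Gamma\widehat M_0=e,\qquad\operatorname{Proj}_T\mathcal B^*e=0.$$
They say that $M_0$ is critical with residual $e$.

Under $\mathbb Q$, we have $\mathcal B^*e=-t\sqrt{n/2}\,W$, where $W$ is a GOE matrix on $\ker M_0$. The $m-1$ rows $\Gamma_\perp$ in directions orthogonal to $e$ are standard Gaussian vectors in $\widehat M_0^\perp$, independent of each other and of $W$. Therefore
$$2F(M_0+Z)=\big(t-\sqrt{n/2}\,\langle W,Z\rangle\big)^2+\|\Gamma_\perp(Z,0)\|_2^2.\tag{7}$$
The Kac–Rice formula turns estimates under $\mathbb Q$ into statements about all SOSPs.

**Theorem 1 (Every solution is flat).** Fix $\eta>0$ and put $s=\max\{(n/m)^2,n^{-2/3+\eta}\}$. With high probability, (4) has at most $\exp(Cns^{3/2})$ SOSPs, and each has margin at most $Cs$.

The proofs are in Appendix A.2.

## 5 Local Minima and the Two Sampling Regimes

### 5.1 Few Measurements

Call a compact subset of $\mathcal K_\ell$ a *well of depth $h$* if it contains a point where $F$ is smaller by at least $h$ than anywhere on its boundary relative to $\mathcal K_\ell$. A well of positive depth contains a local minimum.

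**Theorem 2 (Exponentially many wells).** Fix $\eta>0$ and let $m\le n^{4/3-\eta}$. With high probability, (4) has $\exp(cn^4/m^3)$ wells of depth $cn\varepsilon^2$. They lie in $\{\|M\|_F\le C\sqrt\varepsilon\}$ at mutual distances at least $c\sqrt\varepsilon$.

The proof plants a critical point with $\varepsilon\approx\kappa(1+\lambda\kappa^2)$. It lies in a well if $\lambda<1$, and a second-moment calculation shows that such points are abundant if $\lambda>3/4$. We take $\lambda=7/8$.

### 5.2 Many Measurements

Above the threshold, each SOSP inherits a spectral gap from a GOE matrix. This gap dominates the sampling fluctuations and forces global optimality.

**Theorem 3 (Uniqueness).** Fix $0<\eta<1/10$ and let $m\ge n^{4/3+\eta}$. With high probability, (4) has exactly one SOSP, and its margin is at least $cn^{-2/3-\eta/4}$.

### 5.3 Main Theoretical Result

**Theorem 4 (Landscape and robustness under over-parameterization).** Fix $k>r_\star\ge1$ and $\eta>0$, and let Assumption 1 hold. With high probability there is $\sigma_0>0$ such that the following holds whenever $0<\|w\|_2\le\sigma_0$. Every element of $\mathcal S_w$ is a strict local minimum of $F_w$ on $\mathcal K_k$, and exactly one is global. Moreover:

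1. **Many spurious minima.** If $m\le n^{4/3-\eta}$, then
$$\exp(cn^4/m^3)\le|\mathcal S_w|\le\exp(Cn^4/m^3).$$
2. **Benign landscape.** If $m\ge n^{4/3+\eta}$, then $|\mathcal S_w|=1$, and its element has $\mathsf S(M)\le n^{2/3+\eta}$.
3. **Equal accuracy and universal fragility.** Every $M\in\mathcal S_w$ satisfies (5) and
$$\mathsf S(M)\ge c\min\{(m/n)^2,\ n^{2/3-\eta}\}.$$

The lower bound on the number of local minima in part 1 holds throughout the explicit range $0<\|w\|_2\le c(n/m)^{3/2}\lambda_{r_\star}(M_\star)$.

The proofs are in Appendix A.3.

**Remark 1 (Both causes are needed).** If $w=0$, then $\mathcal S_w=\{M_\star\}$. If $k=r_\star$, the proof of Lemma 2 applies with no surplus variable. For small noise it gives a unique SOSP, with sensitivity $1+O(\sqrt{n/m})$. In both cases $O(n)$ measurements suffice.

**Remark 2 (Steering).** The certified margin $1-\delta-\rho_k^-$ of Shi and Ma (2026) is a lower bound for $\mu(M)$. It is therefore at most $C\max\{(n/m)^2,n^{-2/3+\eta}\}$ at every SOSP. The paired ratio $\|M-M_\star\|_F/\|w\|_2$ is small, but by (5) its leading term is the same for all SOSPs. Their experiments use bilinear sensing and approximate stationarity, which our model does not cover.

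## 6 Conclusion

Under small noise, a single surplus column raises the number of Gaussian measurements needed for a benign landscape from order $n$ to $n^{4/3+o(1)}$. All solutions remain accurate, but none has bounded sensitivity as $n$ and $m/n$ grow. Our results are for fixed ranks. Except for the existence of many minima, they do not quantify the admissible noise level. Growing ranks and the critical window remain open.

## References

- Achlioptas, D., and Coja-Oghlan, A. 2008. Algorithmic barriers from phase transitions. *FOCS*.
- Auffinger, A., Ben Arous, G., and Černý, J. 2013. Random matrices and complexity of spin glasses. *Comm. Pure Appl. Math.*
- Bhojanapalli, S., Neyshabur, B., and Srebro, N. 2016. Global optimality of local search for low rank matrix recovery. *NeurIPS*.
- Candès, E., and Plan, Y. 2011. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*.
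- Ding, L., Qin, Z., Jiang, L., Zhou, J., and Zhu, Z. 2022. A validation approach to over-parameterized matrix and image recovery. arXiv:2209.10675.
- El Alaoui, A., Montanari, A., and Sellke, M. 2023. Shattering in pure spherical spin glasses. Preprint.
- Erdős, L., Yau, H.-T., and Yin, J. 2012. Rigidity of eigenvalues of generalized Wigner matrices. *Adv. Math.*
- Frieze, A. 1990. On the independence number of random graphs. *Discrete Math.*
- Fyodorov, Y. 2004. Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices. *Phys. Rev. Lett.*
- Fyodorov, Y., and Nadal, C. 2012. Critical behavior of the number of minima of a random landscape at the glass transition point and the Tracy–Widom distribution. *Phys. Rev. Lett.*
- Fyodorov, Y., and Tublin, R. 2022. Optimization landscape in the simplest constrained random least-square problem. *J. Phys. A*.
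- Ge, R., Jin, C., and Zheng, Y. 2017. No spurious local minima in nonconvex low rank problems. *ICML*.
- Ma, Z., Bi, Y., Lavaei, J., and Sojoudi, S. 2023. Geometric analysis of noisy low-rank matrix recovery in the exact parametrized and the overparametrized regimes. *INFORMS J. Optim.*
- Maillard, A., Bonnaire, T., and Biroli, G. 2026. Topological exploration of high-dimensional empirical risk landscapes. arXiv:2602.17779.
- McRae, A. 2026. Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements. arXiv:2609.06146.
- McRae, A., and Zhang, R. 2026. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.
- Montanari, A., and Subag, E. 2023. Solving overparametrized systems of random equations. Preprint.
- Paouris, G., and Valettas, P. 2018. A Gaussian small deviation inequality for convex functions. *Ann. Probab.*
- Ramírez, J., Rider, B., and Virág, B. 2011. Beta ensembles, stochastic Airy spectrum, and a diffusion. *J. Amer. Math. Soc.*
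- Shi, R., and Ma, Z. 2026. Over-parameterization is neither robust nor fragile in matrix sensing. arXiv:2610.18318.
- von Soosten, P., and Warzel, S. 2019. Random characteristics for Wigner matrices. *Electron. Commun. Probab.*
- Stöger, D., and Zhu, Y. 2024. Non-convex matrix sensing: Breaking the quadratic rank barrier in the sample complexity. arXiv:2408.13276.
- Subag, E. 2017. The complexity of spherical $p$-spin models: a second moment approach. *Ann. Probab.*
- Thrampoulidis, C., Oymak, S., and Hassibi, B. 2015. Regularized linear regression: A precise analysis of the estimation error. *COLT*.
- Zhang, R. 2025. Sharp global guarantees for nonconvex low-rank recovery in the noisy overparameterized regime. *SIAM J. Optim.*

# Appendix

## A Missing Details and Proofs

### A.1 Standard Tools

**Rigidity.** Fix a small $\vartheta>0$. A matrix $W$ of size $n'=n-O(1)$ is *$\vartheta$-rigid* if each $\lambda_j(W)$ is within $n^{-2/3+\vartheta}\min(j,n'+1-j)^{-1/3}$ of the corresponding semicircle quantile. A GOE matrix is $\vartheta$-rigid with probability at least $1-\exp(-n^{c\vartheta})$ (Erdős, Yau, and Yin 2012).

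For $y\ge2$, the logarithmic potential of the semicircle law is
$$\mathcal L(y)=\frac{y^2}4-\frac12-I(y),\qquad I(y)=\frac12\int_2^y\sqrt{s^2-4}\,ds.$$
The counting function of a rigid $W$ differs from the semicircle count by $O(n^\vartheta)$. For $y=2+s$ with $n^{-2/3+2\vartheta}\le s\le1$, integration by parts gives
$$\begin{gathered}\log\det(y-W)=n\mathcal L(y)+O(n^{2\vartheta}),\\ \operatorname{tr}(y-W)^{-1}=n\mathcal L'(y)+O(n^{2\vartheta}/s),\qquad\operatorname{tr}(y-W)^{-2}\asymp n/\sqrt s.\end{gathered}\tag{8}$$
Suppose instead that $|y-2|\le n^{-2/3+7\vartheta}$ and $\gamma=y-\lambda_1(W)>0$. Comparing term by term with the resolvent at $2+2n^{-2/3+7\vartheta}$ gives
$$\gamma^{-1}-n^{2/3+C\vartheta}\le\operatorname{tr}(y-W)^{-1}-n\le n^{C\vartheta}/\gamma,\qquad\|(y-W)^{-1}\|_F\le n^{C\vartheta}/\gamma.\tag{9}$$

**Edge gaps.** For GOE, $\mathbb P(\lambda_\ell-\lambda_{\ell+1}\le\gamma)\to0$ if $\gamma=o(n^{-2/3})$. Indeed, the rescaled leading eigenvalues converge jointly to distinct points (Ramírez, Rider, and Virág 2011).

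**Gaussian inequalities.** Let $G,G'$ be independent standard Gaussian vectors.

- *Isoperimetry.* For any measurable set $E$, we have $\mathbb E\exp(\operatorname{dist}(G,E)^2/4)\le1/\mathbb P(G\in E)$.
- *Ehrhard.* If $\psi$ is concave and $\mathbb P(|\psi(G)-a|\le b)\ge3/4$, then $\mathbb P(\psi(G)\ge a+sb)\le e^{-cs^2}$ for $s\ge2$. This follows because the Gaussian quantile of $\mathbb P(\psi(G)\ge s)$ is concave in $s$.
- *Maurey–Pisier.* If $f$ is $L$-Lipschitz, then $f(G\cos\phi+G'\sin\phi)-f(G)$ is subgaussian with variance proxy $\phi^2L^2$. This follows by integrating along the rotation and applying Jensen's inequality.
- *Gordon.* Let $B$ be a standard Gaussian matrix, $E$ compact, and $f$ continuous. With $G,G'$ of matching dimensions (Thrampoulidis, Oymak, and Hassibi 2015),
$$\mathbb P\Big(\min_{z\in E}\|Bz\|+f(z)<a\Big)\le2\,\mathbb P\Big(\min_{z\in E}\|G\|\|z\|-\langle G',z\rangle+f(z)\le a\Big).$$

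### A.2 Missing Details of Section 4

**Proof of Lemma 1.** Put $\theta_*=\sqrt{n/(2m)}$ and write $\mathcal B^*g=\|g\|\sqrt{n/2}\,W_0$, where $W_0$ is GOE. Assume (2) for $\mathcal B/\sqrt m$, rigidity of $W_0$, and $\|g\|^2=m(1+O(n^{-1/3}))$.

Let $M=YY^\top$ be an SOSP and $G=\mathcal B^*(\mathcal BM-g)$. From $GM=0$ we get $\|\mathcal BM\|^2=\langle\mathcal B^*g,M\rangle$. Hence $\|M\|_F\le C\theta_*$ and $2F(M)=\|g\|^2-O(n)$. By RIP and polarization,
$$\|G/m-M+\theta_*W_0\|_{\rm op}\le\delta'\theta_*,\qquad\delta'=O(\sqrt\varepsilon)+o(1).$$
Testing on eigenvectors of $M$ gives $\theta_1\le(2+C\delta')\theta_*$.

Choose a unit $b\in\ker M$ with $b^\top W_0b\ge\lambda_{\ell+1}(W_0)$, and a unit $v$ with $\|Yv\|^2=\theta_\ell$. The second-order condition in the direction $bv^\top$ gives $(1+\delta)\theta_\ell+b^\top Gb/m\ge0$. Thus $\theta_\ell\ge(2-C\delta')\theta_*$.

Where the residual $e$ is nonzero, the Riemannian gradient is a submersion as a function of $\Gamma$. Indeed, for $Z\in T$, adding $e\otimes(Z,-\langle Z,M\rangle)$ to $\Gamma$ preserves $e$ and adds $\|e\|^2Z$ to the gradient. By Sard's theorem, these critical points are almost surely nondegenerate. Finally, almost every $g$ has a unique nearest point in the closed set $\mathcal B(\mathcal K_\ell)$, and $\mathcal B$ is injective on $\mathcal K_\ell$. ∎

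**Proof of Lemma 2.** Under (2) with small $\delta$, every SOSP satisfies $\|M-M_\star\|_F\le C\|\mathcal A^*w\|_{\rm op}$ (Zhang 2025; McRae and Zhang 2026). With high probability this is at most $C\sigma\sqrt{n/m}$.

Write $M_\star=\operatorname{diag}(\Lambda,0)$. By Schur complements, the matrices of $\mathcal K_k$ near $M_\star$ have the unique form
$$M=M_\star+\sigma(Z+N)+\sigma^2\operatorname{diag}\big(0,\ Z_{21}(\Lambda+\sigma Z_{11})^{-1}Z_{12}\big),\tag{10}$$
where $Z\in T_\star$ and $N=YY^\top\in\mathcal K_\ell$ is supported on $\ker M_\star$. A factor of $M$ can be chosen smoothly in $(Z,Y)$, so SOSPs of (1) are SOSPs in these coordinates. They stay in a bounded set as $\sigma\to0$.

On that set, $F_w/\sigma^2$ converges with all derivatives to
$$\tfrac12\|\mathcal A(Z+N)-w_0\|^2=\tfrac12\|\Pi(\mathcal AN-w_0)\|^2+\tfrac12\|\mathcal A(Z-Z(N))\|^2.\tag{11}$$
Here $\Pi$ projects onto $\mathcal A(T_\star)^\perp$, and $Z(N)\in T_\star$ solves $\mathcal AZ(N)=(I-\Pi)(w_0-\mathcal AN)$. The restrictions of $\mathcal A$ to $T_\star$ and $T_\star^\perp$ are independent. After a rotation and a rescaling, the first term on the right is therefore an instance of (4).

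Limits of SOSPs are SOSPs. By Lemma 1, those of (11) are finitely many nondegenerate minima, exactly one of them global. The implicit-function theorem gives the bijection.

The map $(Z,N)\mapsto(M-M_\star)/\sigma$ converges to an isometric embedding, so the Riemannian Hessians converge too. The Hessian of (11) has a $T_\star$ block with spectrum in $[1-\delta,1+\delta]$ and an off-diagonal block of norm $O(\delta)$. Its Schur complement is the Hessian of the first term. The margins are thus comparable.

Lemma 1 gives $\|N\|_F^2=(2\ell+O(\delta)+o(1))n/m$. Also $\|(I-\Pi)w_0\|^2=(r_\star+o(1))n/m$ with high probability, while $\|(I-\Pi)\mathcal AN\|\le C\delta\|N\|_F$ by polarization. So $\|Z(N)\|_F^2=(r_\star+O(\delta)+o(1))n/m$. Adding the two terms proves (5). ∎

We now set up the count. By Lemma 1, we may restrict the coordinates (6) to
$$\Omega=\{2.01\ge x_1\ge\dots\ge x_\ell\ge1.99\}.$$
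Put $\Delta(x)=\prod_{a<b}(x_a-x_b)$ and $\nu=n\|x\|^2/(2m)$. Let $\omega=\omega(x)\in(0,1)$ solve $\nu\omega^2=1-\omega$.

The rank-$\ell$ manifold has dimension $d=d_0+\ell(n-\ell)$, where $d_0=\ell(\ell+1)/2$. After integration over eigenvectors, its volume element is $v_n\Delta(\theta)\prod_a\theta_a^{n-\ell}d\theta$. Put $c_n=v_n(n/4\pi)^{d/2}$. By Weyl's integration formula,
$$c_n\Delta(y)e^{-n\|y\|^2/4}\prod_a{\det}_+(y_a-W)\,dy\,\mathbb P(dW)\tag{12}$$
describes the joint law of the top $\ell$ eigenvalues $y$ and the remaining spectrum of an $n\times n$ GOE matrix. Stirling's formula gives $c_n=e^{n\ell/2}n^{O(1)}$. Define
$$\pi(x)=c_n\Delta(x)\exp\big[-m(\nu\omega^2/2+\omega-1-\log\omega)\big]\prod_ax_a^{n-\ell}.$$

**Lemma 3 (Kac–Rice bound).** Let $\mathcal N(\mathcal C)$ count the SOSPs with $x\in\Omega$ that have a measurable property $\mathcal C$. Then
$$\mathbb E\mathcal N(\mathcal C)\le C\int_\Omega\pi(x)\sup\mathbb E_{\mathbb Q}\big[J_0\,{\det}_+(H)\,\mathbf 1_{\mathcal C}\big]dx,$$
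where the supremum is over $(M_0,e)$ with coordinates $x$, and
$$H=S+D,\qquad S=B^\top B/m,\qquad D=-W\otimes\operatorname{diag}(x)^{-1}.$$
Here $B$ is standard Gaussian with $m'=m-1-d_0$ rows. The variables $J_0\ge0$, $B$, $W$ are independent, and $\mathbb EJ_0^2\le C$. The margin of an SOSP is at most $\lambda_{\min}(H)$.

*Proof.* The residual is $N(0,(1+\rho^2)I)$. Given $e$, the gradient $\operatorname{Proj}_T\mathcal B^*e$ is Gaussian with mean $t^2M_0/(1+\rho^2)$ and covariance $t^2(I-M_0\otimes M_0/(1+\rho^2))$. Their joint density at $(e,0)$ is therefore
$$(2\pi)^{-m/2}e^{-t^2/2}(2\pi t^2)^{-d/2}(1+\rho^2)^{-(m-1)/2}.$$

A tangent vector with off-diagonal block $K$ produces the second-order normal displacement $K\operatorname{diag}(\theta)^{-1}K^\top$. By (7), the Hessian of $F/m$ is the normalized Gram matrix of $\Gamma_\perp|_T$ plus $0\oplus D$. Let $J_0$ be the determinant of its first $d_0\times d_0$ block. The Schur complement of this block is $H$, which proves the last assertions.

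Apply the coarea formula to the submersion in the proof of Lemma 1, and substitute $\theta=t\sqrt{n/2}\,x/m$. The powers of $t$ and $m$ cancel. What remains is $c_n\Delta(x)\prod_a x_a^{n-\ell}$ times an expectation over a standard Gaussian $e$ with weight $(1+\nu\|e\|^2/m)^{-(m-1)/2}$.

The function $\frac12(\tau-1-\log\tau+\log(1+\nu\tau))$ is convex in $\log\tau$ and has a nondegenerate minimum at $\tau=\omega$. Its value there is $\nu\omega^2/2+\omega-1-\log\omega$. Laplace's method finishes the proof. ∎

For $\chi>0$, define
$$\Phi_\chi(H)=\max_{z>-\lambda_{\min}(H)}\{\log\det(H+z)-\chi z\}.$$
This function is finite and concave on all symmetric matrices, and $\det_+H\le e^{\Phi_\chi(H)}$.

**Lemma 4 (Adding a Wishart matrix).** Let $D$ be deterministic, with $D+\zeta\succ0$. Suppose that $\chi=\operatorname{tr}(D+\zeta)^{-1}\le m$ and $K=\|(D+\zeta)^{-1}\|_F\le c_0\sqrt m$, for a small constant $c_0$. Put $\omega_\chi=(1+\chi/m)^{-1}$.

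(a) With probability at least $0.9$, the matrix $\widetilde H=S+D+\zeta-\omega_\chi m'/m$ is positive definite and $\frac78K^2\le\|\widetilde H^{-1}\|_F^2\le\frac98K^2$.

(b) We have $\frac12\log\mathbb Ee^{2\Phi_\chi(S+D)}=\log\det(D+\zeta)-\chi\zeta+m\log(1+\chi/m)+O(1)$.

*Proof.* Let $b_j$ be the rows of $B$. Define
$$H_0=D+\zeta,\qquad H_j=H_{j-1}+(b_jb_j^\top-\omega_\chi)/m,\qquad f_j(s)=\log\det(H_j+s/K).$$
Stop when $f_j'(0)$ or $f_j''(0)$ first differs from its initial value by more than $1/8$. Before then $\|H_j^{-1}\|_F\le1.1K$, so $H_{j+1}\succ0$.

For complex $|s|\le1/8$, put $G=(H_j+s/K-\omega_\chi/m)^{-1}$ and $\beta=b_{j+1}^\top Gb_{j+1}$. Then $\|G\|_F\le2K$, $\operatorname{tr}G=\chi+O(K)$, and $\operatorname{Re}\beta\ge0$. The matrix determinant lemma and Taylor's formula give
$$f_{j+1}(s)-f_j(s)=a+\frac{\omega_\chi}m(\beta-\operatorname{tr}G)+O\Big(\frac{K^2+|\beta-\chi|^2}{m^2}\Big),$$
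where $a=\log(1+\chi/m)-\omega_\chi\chi/m$. The middle term is a martingale difference of variance $O(K^2/m^2)$.

Thus $\mathbb E|f_j(s)-f_0(s)-ja|\le Cc_0$ when $j$ is the stopping time capped at $m'$. By Cauchy's formula, the same bound holds for the first two derivatives at zero. With probability at least $0.9$, the process therefore does not stop and $|f_{m'}(0)-f_0(0)-m'a|\le1$. This proves (a).

On this event, $|\operatorname{tr}\widetilde H^{-1}-\chi|\le K/8$. The self-concordant function $z\mapsto\chi z-\log\det(\widetilde H+z)$ has Newton decrement at most $1/7$ at zero. Hence $\Phi_\chi(S+D)$ equals the right side of (b), and the resolvent $\widehat G$ at the maximizer has $\|\widehat G\|_F\le2K$. This gives the lower bound in (b).

Intersect the event with $\|B\|_{\rm op}\le3\sqrt m$. Since $\widehat G$ is a supergradient of $\Phi_\chi$, replacing such a $B$ by $B+\Xi$ increases $\Phi_\chi$ by at most $12c_0\|\Xi\|_F+2K\|\Xi\|_F^2/m$. Isoperimetry gives the upper bound. ∎

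We combine Lemmas 3 and 4 through one inequality. For $\zeta,\chi>0$ and $y=\zeta x$,
$$\frac{\pi(x)}{\prod_ax_a^{n-\ell}}\,e^{-\chi\zeta}\Big(1+\frac\chi m\Big)^m\le c_n\Delta(x)\exp\Big[-\frac n4\|y\|^2-(\zeta-\omega)(\chi-m\nu\zeta)\Big].\tag{13}$$
It follows from $m\log(1+\chi/m)\le m(\omega-1-\log\omega)+\omega\chi$ and $(\zeta-\omega)^2\ge0$.

Put $\xi_a=\omega x_a-2$, $\xi_+=\max(\xi_1,0)$, $\xi_-=\max(-\xi_\ell,0)$, and $|\xi|=\xi_++\xi_-$.

**Proposition 1 (Transfer bound).** Fix a small $\vartheta>0$ and let $s_0=\max\{C_0\varepsilon^2,n^{-2/3+5\vartheta}\}$, where $C_0$ is a large constant. For $x\in\Omega$ and $0\le s\le1$,
$$\mathbb P\Big(\lambda_{\min}(H)\ge\frac{\xi_\ell}{x_\ell}+C\big(s_0+\sqrt{s_0|\xi|}\big)+s\Big)\le C\exp(-cns^2/\sqrt{s_0}).\tag{14}$$
Moreover,
$$\mathbb E\mathcal N(\mathcal C)\le\int_\Omega\exp\big(Cns_0^{3/2}-cn|\xi|^{3/2}\big)\sup\mathbb Q(\mathcal C)^{1/4}\,dx.\tag{15}$$

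*Proof.* If $W$ is rigid and $2+s_0/2\le\zeta x_\ell\le2.5$, then (8) gives $K^2\le Cn/\sqrt{s_0}\le c_0^2m$. So Lemma 4 applies.

*Step 1: the least eigenvalue.* Fix a rigid $W$. Choose $\zeta x_\ell=2+s_0$ and $\zeta'x_\ell=2+Ls_0$, where the constant $L$ is large enough that the corresponding norms satisfy $K'\le K/3$. The two matrices in Lemma 4(a) satisfy $\widetilde H'=\widetilde H+b$ with $b\le\zeta'-\zeta$.

With probability at least $0.8$, both are positive definite and $\|\widetilde H^{-1}\|_F>2\|\widetilde H'^{-1}\|_F$. This forces $\lambda_{\min}(\widetilde H)\le b\le Cs_0$. Also $\omega-\zeta=(\xi_\ell-s_0)/x_\ell$, and (8) gives
$$|\omega_\chi-\omega|\le|\chi/m-\nu\omega|\le C\varepsilon\sqrt{s_0+|\xi|}.$$
So $\lambda_{\min}(H)$ is below the level in (14) with $s=0$, with probability at least $0.8$.

On $\{\|B\|_{\rm op}\le3\sqrt m\}$, the map $B\mapsto\lambda_{\min}(H)$ is $C/\sqrt m$-Lipschitz. It therefore has tails $Ce^{-cms^2}$ around $\bar\lambda(W)=\mathbb E_B\lambda_{\min}(H)$, for $s\le1$. The function $\bar\lambda$ is concave, orthogonally invariant, and $1$-Lipschitz in operator norm. It varies by at most $2n^{-2/3+\vartheta}$ over rigid matrices, so Ehrhard's inequality bounds its upper tail. Since $m^{-1/2}\le s_0$ and $\min(m,n^{4/3-2\vartheta})\ge cn/\sqrt{s_0}$, we obtain (14).

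*Step 2: the determinant.* Now choose $\zeta x_\ell=2+s$ with $s=\max(\xi_\ell,s_0)$. Put $y=\zeta x$ and $\chi=n\sum_ax_a\mathcal L'(y_a)$.

Let $W$ be rigid. On $|z-\zeta|\le s/8$, (8) approximates $\log\det(D+z)-\chi z$ within $O(n^{2\vartheta})$ by a deterministic function. That function peaks at $\zeta$ and drops by $cns^{3/2}\gg n^{2\vartheta}$ at the endpoints. So the true maximizer lies in this interval, and Lemma 4(b) applies there. For $\psi(W)=\frac12\log\mathbb E_Be^{2\Phi_\chi(H)}$, it gives
$$\psi(W)=\sum_a\big(n\mathcal L(y_a)-(n-\ell)\log x_a\big)-\chi\zeta+m\log(1+\chi/m)+O(n^{2\vartheta}).$$

The Wishart density of $S$ is log-concave, because $m'>\ell(n-\ell)$. By Prékopa's theorem, $\psi$ is concave on all symmetric $W$. By Ehrhard's inequality, the same expression bounds $\frac12\log\mathbb E_We^{2\psi}$ from above, with error $O(n^{4\vartheta})$.

We have $0\le\zeta-\omega\le s_0+\xi_-$ and $|\chi-m\nu\zeta|\le Cn\sqrt{s_0+|\xi|}$. Also $I(y_1)\ge c\xi_+^{3/2}$. Hence (13) and Young's inequality give
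$$\pi(x)\big(\mathbb E\,{\det}_+(H)^2\big)^{1/2}\le\exp\big(Cn(s_0+\xi_-)^{3/2}-cn\xi_+^{3/2}\big).\tag{16}$$

*Step 3: combining the bounds.* By Hölder's inequality, the integrand of Lemma 3 is at most (16) times $C\,\mathbb P(H\succeq0)^{1/4}\sup\mathbb Q(\mathcal C)^{1/4}$. Choose a small constant $c_1$ and then a large constant $L$. If $\xi_-\le Ls_0+c_1\xi_+$, then (16) already gives the integrand in (15).

Otherwise $|\xi|\le(1+1/c_1)\xi_-$, and the level in (14) with $s=0$ is at most $-\xi_-/4$. Thus $\mathbb P(H\succeq0)\le C\exp(-c\sqrt L\,n\xi_-^{3/2})$, which absorbs the positive term in (16). ∎

**Proof of Theorem 1.** Take $\vartheta$ small with $5\vartheta\le\eta$, so that $s_0\le Cs$. The count follows from (15) and Markov's inequality.

For a large constant $L$, the region $|\xi|>Ls_0$ contributes $o(1)$ to (15). On its complement, (14) shows that a margin above $L's_0$ has probability at most $C\exp(-cL'^2ns_0^{3/2})$, once $L'$ is large. For large enough $L'$, the expected number of such SOSPs tends to zero. ∎

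### A.3 Missing Details of Section 5

One estimate under $\mathbb Q$ gives both the wells and global optimality. For $Z=M-M_0$, let
$$R(M)=\frac1{\ell\theta_\ell^2}\Big(\|Z\|_F^2-\frac{\langle Z,M_0\rangle^2}{1+\rho^2}\Big).$$
The expression in parentheses is the squared norm of the projection of $(Z,0)$ onto $\widehat M_0^\perp$.

For $0<v\le2$, put $R_v=2v-\varepsilon v^2$ and $\cos\phi=1-\varepsilon v$. Then $\sin^2\phi=\varepsilon R_v$. Let $W_\phi=W\cos\phi+W'\sin\phi$, where $W'$ is an independent copy of $W$. Let $E$ be an independent $(n-\ell)\times\ell$ matrix with $N(0,1/n)$ entries.

**Lemma 5 (Growth around a critical point).** Suppose $x\in\Omega$, $x_1-x_\ell\le\beta$, and $|\kappa/\varepsilon-1|\le\beta$, where $\beta\le1$. For scalars $y\in[1.5,3]$, $z\in[0,2]$, and $u\ge1$, define
$$\mathcal G=\{W_\phi\prec y,\ \ E^\top(y-W_\phi)^{-1}E\preceq z\},$$
$$J=2-\frac2{x_\ell}-\frac y2-\varepsilon z-C\Big(\varepsilon v(|1-z|+\varepsilon)+\varepsilon\beta+\frac u{\sqrt m}+\frac1n\Big).$$
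Given $W$, with $\mathbb Q$-probability at least $1-Ce^{-cu^2}-2\mathbb P(\mathcal G^c\mid W)$, every $M\in\mathcal K_\ell$ with $|R(M)/R_v-1|\le1/n$ satisfies
$$F(M)-F(M_0)\ge\frac{2\ell m\theta_\ell^2}{x_\ell}\,vJ.$$

*Proof.* Write $\theta=\theta_\ell$, and use blocks corresponding to the range and kernel of $M_0$. Let $P$ project onto the range. Put $V=\operatorname{tr}M_{22}/(\ell\theta)$ and $\tau=\operatorname{tr}Z/(\ell\theta)$.

The Hoffman–Wielandt inequality for $M$ and $M_0+\theta(I-P)$ gives $\|Z\|_F^2\ge\ell\theta^2(2V+\tau^2)$. Hence $V\le2v$ and
$$R_v\ge2V+\tau^2-\varepsilon(V-\tau)^2-Cv(\varepsilon\beta+1/n).$$
Since $2V-\varepsilon V^2-R_v=(V-v)(2-\varepsilon(V+v))$, it follows that
$$V\le v-\tau^2/4+Cv(\varepsilon^2v+\varepsilon\beta+1/n).\tag{17}$$

By (7) and Cauchy–Schwarz,
$$\sqrt{2F(M)}\ge\cos\phi\,\big(t-\sqrt{n/2}\,\langle W,Z\rangle\big)+\sin\phi\,\|\Gamma_\perp(Z,0)\|.$$
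Apply Gordon's inequality to the last term. Represent the resulting Gaussian linear form by a GOE matrix, multiplied by $\sqrt{n/2}$, with lower blocks $E$ and $W'$. Its upper-left block and the correction for projecting onto $\widehat M_0^\perp$ involve boundedly many Gaussian variables. Outside an event of probability $Ce^{-cu^2}$, the comparison process is therefore at least
$$t\cos\phi+\sin\phi\,\theta\sqrt{\ell R(M)}\,(\sqrt m-Cu)-\sqrt{n/2}\,\langle K,M\rangle,\qquad K=\begin{pmatrix}0&E^\top\sin\phi\\E\sin\phi&W_\phi\end{pmatrix}.$$

On $\mathcal G$, a Schur complement gives $K\preceq\operatorname{diag}(z\sin^2\phi,\,y)$. Also $\operatorname{tr}M_{11}=\ell\theta(1+\tau-V+O(\beta))$. Subtract $t$ and divide by $\ell\theta\sqrt{2n}$. The result is at least
$$-\frac{2v}{x_\ell}+R_v-\frac12\big[yV+\varepsilon R_vz(1+\tau-V)\big]-Cv\Big(\varepsilon\beta+\frac u{\sqrt m}+\frac1n\Big).$$
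Insert (17) and use $\varepsilon R_vz\tau-\tau^2/4\le C\varepsilon^2v^2$. This gives the lower bound $vJ$. Finally, $F(M)-F(M_0)\ge t(\sqrt{2F(M)}-t)$ and $t\ell\theta\sqrt{2n}=2\ell m\theta^2/x_\ell$. ∎

**The planted model.** Assume $m\le n^{4/3-\eta}$. Put $n_1=n-2\ell-1$, $m_1=m-3$, and $\varepsilon_1=2n_1\ell/m_1$. Choose $\kappa,\theta,t>0$ by
$$\varepsilon_1=\kappa\big(1+\tfrac78\kappa^2\big),\qquad\ell\theta^2=\frac\kappa{1-\kappa},\qquad t^2=m_1(1-\kappa).\tag{18}$$
A *seed* $\mathfrak s=(P,\hat e)$ consists of an independent uniform rank-$\ell$ projector and a uniform unit vector in $\mathbb R^m$. Take $M_0=\theta P$ and $e=t\hat e$.

Let $q=1-n^{-20}$. For $\Gamma_0\sim\mathbb Q_{M_0,e}$ and an independent standard Gaussian $\Gamma_1$, let $L_{\mathfrak s}$ be the density of $\sqrt q\,\Gamma_0+\sqrt{1-q}\,\Gamma_1$ with respect to the standard Gaussian law. Call two seeds *close* if $\|P_1-P_2\|_F^2<\ell$.

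**Lemma 6 (Second moment).** For independent seeds and standard Gaussian $\Gamma$,
$$\mathbb E[L_{\mathfrak s_1}L_{\mathfrak s_2}]\le n^C,\qquad\mathbb E[L_{\mathfrak s_1}L_{\mathfrak s_2};\ \text{close}]\le n^Ce^{-cm\kappa^4}.$$

*Proof.* Let $u_1,\dots,u_\ell$ be the squared cosines of the principal angles between the two ranges. Bars on indexed quantities denote averages over $j$. Put $p_0=\langle\hat e_1,\hat e_2\rangle$ and $p=qp_0$. The cosine of the angle between $\widehat M_1=(\theta P_1,1)$ and $\widehat M_2=(\theta P_2,1)$ is $b=1-\kappa(1-\bar u)$.

*Step 1: a Gaussian density ratio.* Let $e_0=(0,1)\in\mathbb S^n\oplus\mathbb R$. Seed $i$ prescribes that the projection $\Pi_i\Gamma$ onto
$$V_i=\mathbb R^m\otimes\widehat M_i+\hat e_i\otimes T_i$$
equals $v_i=t\hat e_i\otimes e_0$. Consider these two projections for $q$-correlated copies of $\Gamma$. Then $\mathbb E_\Gamma[L_{\mathfrak s_1}L_{\mathfrak s_2}]$ is their joint density at $(v_1,v_2)$ divided by the product of the marginals. It equals $\det(I-q^2\Pi_1\Pi_2\Pi_1)^{-1/2}e^{t^2-\mathcal J}$, where
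$$\mathcal J=\sup_{\Lambda_i\in V_i}\Big\{\sum_{i=1}^2\big(\langle\Lambda_i,v_i\rangle-\tfrac12\|\Lambda_i\|^2\big)-q\langle\Lambda_1,\Lambda_2\rangle\Big\}.$$

Rows orthogonal to $\hat e_1,\hat e_2$ give $m-2$ principal cosines equal to $b$ between $V_1$ and $V_2$. Tangent directions leaving the sum of the two ranges give the cosines $|p_0|\sqrt{u_j}$, each with multiplicity $n-2\ell$. The boundedly many remaining cosines contribute a factor at most $n^C$, since $1-q=n^{-20}$.

The density of $p_0$ is at most $n^C(1-p_0^2)^{m_1/2}$. The Jacobi density of $(u_j)$ is at most $n^C\prod_ju_j^{-1/2}(1-u_j)^{n_1/2}$. Each expectation in the lemma is thus at most $n^C\sup e^{m_1\Psi}$ over the relevant pairs, where
$$\Psi=\frac12\log\frac{1-p_0^2}{1-q^2b^2}-\frac{\varepsilon_1}{4\ell}\sum_j\log\frac{1-p^2u_j}{1-u_j}+(1-\kappa)\Big(1-\frac{\mathcal J}{t^2}\Big).$$

*Step 2: a lower bound for $\mathcal J$.* Let $O$ be the isometry of $\mathbb S^n\oplus\mathbb R$ induced by the reflection that exchanges the two ranges in each principal plane. For $Y\in T_1\oplus\mathbb R$, take
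$$\Lambda_1=\hat e_1\otimes Y-s(\hat e_2-p_0\hat e_1)\otimes\widehat M_1,$$
and let $\Lambda_2$ be its image under the exchange of the seeds. Optimizing over $s$ gives
$$\mathcal J\ge2t\langle Y,e_0\rangle-\langle Y,NY\rangle+\frac{(1-\kappa)(q^2-p^2)}{1-pb}\langle Y,\widehat M_2\rangle^2,\tag{19}$$
where $N$ is the compression of $I+pO$ to $T_1\oplus\mathbb R$. This quadratic is strictly concave because $q<1$.

We have $Ne_0=(1+p)e_0$. The $j$th principal plane gives a two-dimensional invariant block. With $r_j=\sqrt{2u_j(1-u_j)}$, this block and the corresponding component of $\widehat M_2$ are
$$\begin{pmatrix}1+pu_j&pr_j\\pr_j&1+p(1-2u_j)\end{pmatrix},\qquad\theta\begin{pmatrix}u_j\\r_j\end{pmatrix}.$$
The block has determinant $(1+p)(1-pu_j)$. Writing $Y_2$ for the projection of $\widehat M_2$ onto $T_1\oplus\mathbb R$, we get
$$(1-\kappa)\langle Y_2,N^{-1}Y_2\rangle=\frac{b+\kappa\tilde u}{1+p},\qquad\tilde u=\frac1\ell\sum_j\frac{u_j(1-u_j)}{1-pu_j}.$$
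Define
$$\alpha=\frac{q^2-p^2}{(1+p)(1-b)+b(1-q^2)},\qquad\Upsilon=\frac{(1+p)(1-b)+b(1-q^2)}{(1+b)(1-b)+b^2(1-q^2)}.$$
Maximizing (19) by the Sherman–Morrison formula shows that $1-\kappa\alpha\tilde u>0$ and
$$\Psi\le\frac12\log\frac{\alpha\Upsilon}{q^2}+\frac{1-\kappa}{1+p}\Big[p-\frac{(1-\kappa)\alpha}{1-\kappa\alpha\tilde u}\Big]-\frac{\varepsilon_1}{4\ell}\sum_j\log\frac{1-p^2u_j}{1-u_j}.\tag{20}$$

*Step 3: localization.* The number $\Upsilon$ is a weighted mean of $(1+p)/(1+b)$ and $1/b$, so $\Upsilon\le1+2\kappa$. Dropping $\tilde u$ and the last sum in (20) gives
$$\Psi\le\tfrac12\big(\log\alpha+1-(1-\kappa)^2\alpha\big)-(1-p)/8+2\kappa.$$
Thus $\Psi\le-\kappa$ unless $|\alpha-1|\le C\sqrt\kappa$ and $1-p\le C\kappa$.

In this remaining region, $p=p_\alpha+O(1-q)$, where $p_\alpha=1-\alpha(1-b)$. Also $\Upsilon=(1+p)/(1+b)+O(1-q)$. Indeed, the two terms in the weighted mean differ by $O(2-b-q)$, and the weight of $1/b$ is $O((1-q)/(2-b-q))$.

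Put $h_j=(1-p)u_j/(1-pu_j)$ and $h=\bar h$. Then
$$p\tilde u=\bar u-h,\qquad\frac{1-p^2u_j}{1-u_j}=\frac{1+ph_j}{1-h_j}.$$
The logarithm of the last ratio is convex in $h_j$. By Jensen's inequality, $\Psi\le\varphi(\alpha)+O(1-q)$, where
$$\varphi(\alpha)=\frac12\log\frac{\alpha(1+p_\alpha)}{1+b}+\frac{(1-\kappa)p_\alpha}{1+p_\alpha}\Big[1-\frac{(1-\kappa)\alpha}{1-\kappa\alpha(1-h)}\Big]-\frac{\varepsilon_1}4\log\frac{1+p_\alpha h}{1-h}.$$

*Step 4: the scalar inequality.* Hold $b$ and $h$ fixed. In the remaining region, $\varphi''=-\frac12+O(\sqrt\kappa)$. Moreover,
$$\varphi'(1)=\frac b{1+b}\Big[1-\frac{(1-\kappa)^2}{(1-\kappa+\kappa h)^2}\Big]+O(\kappa^2h)=\kappa h(1+O(\kappa)).$$
So $\varphi(\alpha)\le\varphi(1)+(1+O(\sqrt\kappa))\kappa^2h^2$.

Let $a=(1+b)/2=1-O(\kappa)$. We have
$$\frac b{1+b}\le\frac a2,\qquad\frac{1-\kappa}{1-\kappa+\kappa h}\le1-\kappa h,\qquad\log\frac{1+bh}{1-h}\ge2\operatorname{artanh}(ah)\ge2ah+\tfrac23a^3h^3.$$
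With (18), these give $\varphi(1)\le-\frac12a\kappa h\big(\kappa h+\frac78\kappa^2+\frac13a^2h^2\big)$. Therefore
$$\varphi(\alpha)\le-\frac{\kappa h}2\Big[\frac78\kappa^2-\kappa h+\frac13h^2-O(\sqrt\kappa)(\kappa^2+h^2)\Big]\le-c\kappa^3h.$$
The quadratic form is positive definite because $7/8>3/4$. This proves the first assertion.

For close seeds, $\bar u>1/2$. Jensen's inequality gives $h\ge(1-p)\bar u/(1-p\bar u)$. The definition of $\alpha$ gives $1-p\ge\alpha\kappa(1-\bar u)$. Hence $h\ge\kappa/5$, which proves the second assertion. ∎

**Proof of Theorem 2.** Fix $\vartheta$ much smaller than $\eta$. Note that $\kappa^2\ge cn^{-2/3+2\eta}$ and $m\kappa^4\asymp n^4/m^3\ge n^{3\eta}$.

*Step 1: a planted point lies in a well.* Apply Lemma 5 to (18), with
$$\beta=O(\kappa^2),\qquad u=n^\vartheta,\qquad y=(1-\kappa)+(1-\kappa)^{-1}.$$
Since $\mathcal L'(y)=1-\kappa$, (8) and concentration of Gaussian quadratic forms show that $\mathcal G$ has high probability for some $z=1-\kappa+o(\kappa)$. Also
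$$2/x_\ell=(1-\kappa)\big(1+\tfrac78\kappa^2\big)^{1/2}+O(1/n).$$
Substitution gives $J=\kappa^2\big(\frac1{16}-O(v+\kappa)-o(1)\big)$. Fix a small constant $v$. Then $\{R(M)\le R_v\}$ is a well of depth $cn\varepsilon^2$ around $\theta P$, with high probability.

Smoothing changes $\Gamma_0$ by $O(n^{-8})$ in Frobenius norm with high probability, which preserves half the depth. Let $\mathcal W_{\mathfrak s}$ be the resulting well event. Then $\mathbb E_\Gamma[L_{\mathfrak s}\mathbf 1_{\mathcal W_{\mathfrak s}}]\ge1/2$.

*Step 2: many wells with polynomial probability.* For standard Gaussian $\Gamma$, consider the measure $L_{\mathfrak s}\mathbf 1_{\mathcal W_{\mathfrak s}}\,d\mathfrak s$. By Lemma 6 and the Paley–Zygmund inequality, its mass is at least $1/4$ with probability at least $n^{-C}$. By Markov's inequality, the product measure of close pairs is at most $e^{-c'm\kappa^4}$, except with superpolynomially small probability.

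When both hold, draw $\lfloor e^{c'm\kappa^4/3}\rfloor$ independent seeds from the normalized measure. With positive probability, no two are close. Since $v$ is small, their wells are $c\sqrt\varepsilon$ apart. So the conclusion of the theorem has probability at least $n^{-C}$.

*Step 3: high probability.* Write $\mathcal B^*g=\|g\|\sqrt{n/2}\,W_0$, and let $\mathcal B_\perp$ be the rows orthogonal to $g$. Then
$$2F(M)=\big(\|g\|-\sqrt{n/2}\,\langle W_0,M\rangle\big)^2+\|\mathcal B_\perp M\|^2.$$
By rotation, take $W_0$ diagonal with ordered entries. The variables $\|g\|$, $W_0$, $\mathcal B_\perp$ are independent. Rigidity of $W_0$ and the bound $|\|g\|-\sqrt m|\le n^\vartheta$ fail with superpolynomially small probability.

By Step 2 and Fubini's theorem, there are fixed values of $\|g\|$ and $W_0$ satisfying these two conditions for which the successful $\mathcal B_\perp$ have Gaussian measure at least $n^{-C}$. Now take a fresh instance. By isoperimetry, with high probability it differs from a successful one by at most $2n^\vartheta$ in $\|g\|$, by $2n^{-2/3+\vartheta}$ in the operator norm for $W_0$, and by $n^\vartheta$ in the Frobenius norm for $\mathcal B_\perp$.

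On $\mathcal K_\ell\cap\{\|M\|_F\le C\sqrt\varepsilon\}$, RIP shows that the two losses differ by an additive constant plus
$$O\big(n^{1/3+\vartheta}+n^{1+\vartheta}/\sqrt m\big)=o(n\varepsilon^2).$$
All the wells therefore persist. ∎

**Proof of Theorem 3.** Here $s_0=n^{-2/3+5\vartheta}$ for every fixed $\vartheta$ and large $n$. Since $\vartheta$ is arbitrary in (15), we have the following principle:

> If a property has $\mathbb Q$-probability at most $\exp(-n^a)$ uniformly, for a fixed $a>0$, then with high probability no SOSP has it.

Fix $\vartheta$ much smaller than $\eta$. By this principle, (15), and Lemma 1, we may restrict attention to SOSPs for which $W$ is $\vartheta$-rigid, $|\xi|\le n^{-2/3+6\vartheta}$, and $t^2=m(1+O(n^{-1/3}))$. Put $\gamma=n^{-2/3-\eta/4}$, so that $\gamma\sqrt m\ge n^{\eta/4}$.

*Step 1: every SOSP has a gap.* Consider those with $\omega x_\ell-\lambda_1(W)\le\gamma$. Let $j\ge0$ be the least integer for which $\zeta=\omega(1+j\gamma)$ satisfies $\zeta x_\ell-\lambda_1(W)\ge\gamma$. This difference is at most $4\gamma$.

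Put $y=\zeta x$ and $\chi=\operatorname{tr}(D+\zeta)^{-1}$. By (9), $K\le n^{C\vartheta}/\gamma\ll\sqrt m$, and
$$\chi-m\nu\zeta=\sum_ax_a\big(\operatorname{tr}(y_a-W)^{-1}-ny_a/2\big)\ge1/(8\gamma).$$
Apply Lemma 4(b) conditionally on $W$, and then (13). The integrand of Lemma 3 is at most
$$Ce^{-cj}c_n\Delta(x)e^{-n\|y\|^2/4}\prod_a\det(y_a-W).$$
For each $j$, the radial map $x\mapsto y$ is injective with Jacobian of order one, and $\Delta(x)\le C\Delta(y)$. By (12), the expected number of these SOSPs is at most
$$C\sum_{j\ge0}e^{-cj}\,\mathbb P_{\rm GOE}(\lambda_\ell-\lambda_{\ell+1}\le4\gamma)=o(1).$$

*Step 2: a gap forces growth.* Suppose $\omega x_\ell-\lambda_1(W)>\gamma$. Apply Lemma 5 with
$$y=\omega x_\ell-\gamma/2,\qquad z=1+n^{C\vartheta}/(n\gamma),\qquad u=n^\vartheta,\qquad\beta=Cn^{-1/3}.$$
By the Maurey–Pisier inequality, $\lambda_1(W_\phi)-\lambda_1(W)$ is subgaussian with variance proxy $C/m$. It exceeds $\gamma/4$ with probability at most $e^{-cm\gamma^2}$. Apply (9) to $W_\phi$, together with concentration of Gaussian quadratic forms. This shows that the gap holds and $\mathcal G$ fails with probability at most $\exp(-n^a)$, for some $a>0$.

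Since $\omega x_\ell=2+\xi_\ell$ and $\omega=1-\varepsilon+O(\varepsilon|\xi|)$, we have
$$2/x_\ell=1-\varepsilon-\xi_\ell/2+O(\varepsilon|\xi|+|\xi|^2).$$
Consequently $J=\gamma/4-o(\gamma)$, uniformly in $v\le2$.

Cover $n^{-5}\le v\le2$ by $O(n\log n)$ shells and apply the principle. With high probability, every SOSP $M_0$ satisfies
$$F(M)-F(M_0)\ge c\gamma m\|M-M_0\|_F^2\tag{21}$$
for all $M\in\mathcal K_\ell$ with $Cn^{-5}\le R(M)\le3$. By Lemma 1, every other SOSP has $R(M)\le3$.

*Step 3: nearby points.* Use the graph chart of the rank-$\ell$ manifold at $M_0$. By RIP and $\|\mathcal B^*g\|_{\rm op}\le Cm\theta_\ell$, the third derivatives of $F/m$ are $O(1/\theta_\ell)$ within distance $c\theta_\ell$. Applying (21) at distance $n^{-2}\theta_\ell$ and using Taylor's formula gives margin at least $c\gamma$. Hence no other critical point lies within distance $c'\gamma\theta_\ell$.

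If two distinct SOSPs existed, (21) would now give each a larger loss than the other. A global minimizer exists, so there is exactly one SOSP. ∎

**Proof of Theorem 4.** We may decrease $\eta$. Parts 1–3 follow from Lemma 2, Theorems 1–3, and (3). The change of dimensions in Lemma 2 is absorbed by another small decrease of $\eta$.

For the explicit noise range, put $\varsigma=\sigma\sqrt{n/m}$. In the coordinates (10), take $N$ in one of the rescaled wells of Theorem 2, and let $\|Z-Z(N)\|_F\le\sqrt{n/m}$. These sets are disjoint wells of depth $c\varepsilon^2\varsigma^2$ for $\sigma^2$ times (11).

On them, the last term of (10) has rank at most $r_\star$ and norm at most $C\varsigma^2/\lambda_{r_\star}(M_\star)$. By (2) and $\|\mathcal A^*w\|_{\rm op}\le C\varsigma$, it changes the loss by at most $C\varsigma^3/\lambda_{r_\star}(M_\star)$. Every well survives if $\varsigma\le c\varepsilon^2\lambda_{r_\star}(M_\star)$, which is the stated range. ∎
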